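# Completing Preference Relations: Fully Rational Refinement of LTL Contraction Is Σ¹₁-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear temporal logic (LTL), a preference relation given by a Büchi-Mealy automaton yields a computable rational contraction if it satisfies *maximal cut*. The contraction is fully rational if the relation also satisfies *mirroring*. We ask whether mirroring can be supplied afterwards, by resolving incomparabilities while keeping every strict preference. For well-founded Büchi-Mealy partial orders this is always possible, and the refined contraction can be chosen computable. We show that maximal cut is not enough. For Büchi-Mealy partial orders that satisfy maximal cut, and one fixed belief state, (1) the existence of a fully rational refinement is $\Sigma^1_1$-complete, (2) the existence of a computable one is $\Sigma^0_3$-complete, and (3) the existence of one given by another Büchi-Mealy automaton is undecidable. One such order has fully rational refinements, but no hyperarithmetical one. For another, deciding whether a belief survives in all fully rational refinements is $\Pi^1_1$-complete. A single atomic proposition suffices.

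## 1. Introduction

An agent who gives up a belief must decide which other beliefs go with it. The theory of *belief change* [1] calls this operation *contraction* and constrains it by eight postulates. Operators that obey the first six are *rational*, and those that obey all eight are *fully rational*. Such operators are usually built from a preference relation over possible worlds: the agent admits the most plausible worlds in which the obsolete belief is false.

Ribeiro, Nayak and Wassermann [14] identified two conditions on preferences that secure full rationality in non-compact logics such as LTL. *Maximal cut* demands that most plausible worlds exist, and *mirroring* demands that incomparable worlds behave alike. Klumpp and Ribeiro [8] made this approach effective by representing preferences as *Büchi-Mealy automata*. Gaißer, Klumpp and Ribeiro [5] then proved that for these automata mirroring is decidable, while maximal cut is undecidable though co-semi-decidable. They showed that the two conditions together force the relation to be a *ranking*, and gave constructions of well-founded rankings. They also showed by example that maximal cut is strictly weaker than well-foundedness.

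An agent's preferences, however, are often partial. A natural way to extend the constructions of [5] would be to start from a partial order that satisfies maximal cut and *complete* it to a ranking that still does. Over a finite propositional signature, topological sorting achieves this. For well-founded relations, an ordinal ranking function does. The latter is the link between termination and ranking functions that [5] recalls in its conclusion. We show that the link breaks when well-foundedness is weakened to maximal cut, and we determine how badly it breaks.

To our knowledge, this completion problem has not been studied for LTL. Its classical ancestors are the order-extension theorems of Szpilrajn [17] and of Dushnik and Miller [4]. Related ideas appear in revision with incomparabilities [12] and in the coincidence of ranked and preferential entailment [11]. Analytical lower bounds for relations given by automata are known for isomorphism and for graph problems [7, 10]. Transitivity tends to limit what these relations can encode: well-founded automatic relations reach arbitrarily large computable heights, whereas well-founded automatic partial orders stay below $\omega^\omega$ [6]. Our relations are transitive and have very simple chains. Their difficulty comes from the choices that a completion is forced to make. To force these choices, we build on the parity trick behind the example of [5], which in turn rests on a result of Wolper [18].

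*Contributions and roadmap.* Sections 2 and 3 review LTL and contraction, and define completions and refinements. The next three sections contain our results.

- Section 4 shows that well-founded Büchi-Mealy partial orders always admit a computable fully rational refinement (Theorem 6). It then builds partial orders with maximal cut whose completions must find non-failing runs of a counter machine.
- Section 5 proves a converse, constructing completions from strategies of the machine.
- Section 6 combines the two directions. For every computable tree, we obtain a Büchi-Mealy partial order with maximal cut whose fully rational refinements, on a fixed theory, are exactly as hard to compute as the paths of the tree (Theorem 17). The lower bounds follow from this result and its construction (Theorems 18, 20 and 21, and Corollary 19).

Section 7 discusses the consequences. Routine proofs are sketched in the text and given in full in the appendix.

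## 2. LTL and Büchi Automata

Fix a finite, non-empty set $AP$ of atomic propositions, and let $\Sigma=\mathcal P(AP)$. We write $0$ for the letter $\emptyset$ and $1$ for the letter $AP$. Inside a formula, a letter stands for the propositional formula that describes it.

A *trace* is an element of $\Sigma^\omega$. LTL formulae are built with Boolean connectives, $\mathbf X$ and $\mathbf U$, under the usual semantics. The set of traces satisfying $\varphi$ is $\|\varphi\|$, and sets of this form are *definable*. We have $\psi\in Cn(X)$ if every finite Kripke structure satisfying $X$ satisfies $\psi$. A *theory* is a set closed under $Cn$. The set of formulae true on all traces in $S$ is $Th(S)$.

A set of traces is *regular* if a Büchi automaton accepts it. A *Büchi-Mealy automaton* (BMA) $B$ is a Büchi automaton over $\Sigma\times\Sigma$. It recognises a binary relation $\mathcal R(B)$ on traces. The regular sets and the BMA relations are, effectively, those expressible in monadic second-order logic (MSO) over the positions of the traces [2]. In particular, definable sets are regular.

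Let $UP$ be the set of *ultimately periodic* traces $uv^\omega$. Emptiness of regular sets is decidable, and from a non-empty regular set one can compute a member of $UP$. We use three facts from [8].

- For each $x\in UP$ one can compute a formula $id(x)$ whose only model is $x$.
- The complete consistent theories are the sets $Th(\{x\})$ with $x\in UP$, and the theories are the sets $Th(S)$ with $S\subseteq UP$.
- The *support* $Th(\mathcal L(A))$ of a Büchi automaton $A$ equals $Th(\mathcal L(A)\cap UP)$.

Supports of Büchi automata form the *Büchi excerpt*. For $S\subseteq UP$ and $x\in UP$, we have

$$\neg id(x)\in Th(S)\iff x\notin S. \tag{1}$$

Finally, LTL cannot measure long blocks of equal letters.

**Lemma 1** ([18, 9]). *Let $N$ be the nesting depth of $\mathbf X$ in $\varphi$. For all $u\in\Sigma^*$, $x\in\Sigma^\omega$ and $n>N$, we have $u0^nx\models\varphi$ if and only if $u0^{n+1}x\models\varphi$.*

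The appendix includes the short proof.

## 3. Belief Contraction in LTL

A contraction function on a theory $\mathcal K$ maps each formula $\varphi$ to a set of formulae $\mathcal K\dot-\varphi$. The postulates [1] are:

- **(K1)** $\mathcal K\dot-\varphi$ is a theory.
- **(K2)** $\mathcal K\dot-\varphi\subseteq\mathcal K$.
- **(K3)** If $\varphi\notin\mathcal K$, then $\mathcal K\dot-\varphi=\mathcal K$.
- **(K4)** If $\varphi$ is not a tautology, then $\varphi\notin\mathcal K\dot-\varphi$.
- **(K5)** $\mathcal K\subseteq Cn((\mathcal K\dot-\varphi)\cup\{\varphi\})$.
- **(K6)** If $\varphi\equiv\psi$, then $\mathcal K\dot-\varphi=\mathcal K\dot-\psi$.
- **(K7)** $(\mathcal K\dot-\varphi)\cap(\mathcal K\dot-\psi)\subseteq\mathcal K\dot-(\varphi\wedge\psi)$.
- **(K8)** If $\varphi\notin\mathcal K\dot-(\varphi\wedge\psi)$, then $\mathcal K\dot-(\varphi\wedge\psi)\subseteq\mathcal K\dot-\varphi$.

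We read $x\prec y$ as "$y$ is more plausible than $x$". The set $\max_\prec(L)$ consists of those $x\in L$ for which no $y\in L$ has $x\prec y$. Three properties of $\prec$ concern us.

- **(Maximal Cut)** Every non-empty definable set has a maximal element.
- **(Mirroring)** If $x$ and $y$ are incomparable and $x\prec z$, then $y\prec z$.
- **(Well-Founded)** There is no infinite sequence $x_0\prec x_1\prec\cdots$.

For a relation on $UP$, (Maximal Cut) refers to the sets $L\cap UP$ with $L$ definable. A *partial order* is an irreflexive and transitive relation. A *ranking* is a relation of the form $f(x)<f(y)$, where $f$ maps into a linear order. Rankings satisfy (Mirroring).

A relation $\prec$ with (Maximal Cut) induces a contraction function. If $\varphi\in\mathcal K$ is not a tautology, then

$$\mathcal K\dot-_\prec\varphi=\mathcal K\cap Th\big(\max\nolimits_\prec(\|\neg\varphi\|\cap UP)\big).$$

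Otherwise $\mathcal K\dot-_\prec\varphi=\mathcal K$.

For BMA relations, the restriction to $UP$ is immaterial. If $L$ is regular, then so is $\max_\prec(L)$, effectively, and so is the set of members of $L$ above a given $x\in UP$. Hence $\max_\prec(L)\cap UP=\max_\prec(L\cap UP)$. Our definition therefore agrees with those of [8, 5].

**Proposition 2** ([8]). *If a BMA relation $\prec$ satisfies (Maximal Cut) and $\mathcal K$ is in the Büchi excerpt, then $\dot-_\prec$ is rational, and a Büchi automaton with support $\mathcal K\dot-_\prec\varphi$ is computable from $\varphi$.*

The next result is the representation theorem of [14], in the form for rankings proved in [5]. We identify complete consistent theories with $UP$.

**Theorem 3** ([14, 5]). *A contraction function on an LTL theory is fully rational if and only if it equals $\dot-_\sqsubset$ for a ranking $\sqsubset$ on $UP$ that satisfies (Maximal Cut).*

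We can now say what it means to supply (Mirroring) afterwards, both for relations and for operators.

**Definition 4** (Completion, Refinement). A *completion* of $\prec$ is a ranking $\sqsubset$ on $UP$ that satisfies (Maximal Cut) and contains $\prec\cap\,UP^2$. A contraction function $\dot-'$ on $\mathcal K$ is a *refinement* of $\dot-$ if $\mathcal K\dot-\varphi\subseteq\mathcal K\dot-'\varphi$ for all $\varphi$.

So a refinement keeps every belief that the original operator keeps. All our lower bounds use the theory

$$\mathcal K_0=Cn(\{\mathbf G\,0\})=Th(\{0^\omega\}).$$

For $x,y\in UP$, let $\varphi_{x,y}=\neg(id(x)\vee id(y))$.

**Lemma 5.** *Let $\prec$ be a BMA partial order with (Maximal Cut).*

1. *If $\sqsubset$ is a completion of $\prec$, then on every theory $\dot-_\sqsubset$ is a fully rational refinement of $\dot-_\prec$.*
2. *Suppose $0^\omega$ is $\prec$-related to no trace. Then every fully rational refinement $\dot-$ of $\dot-_\prec$ on $\mathcal K_0$ equals $\dot-_\sqsubset$ for a completion $\sqsubset$. For $x,y\in UP\setminus\{0^\omega\}$,*
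$$x\sqsubset y\iff\neg id(x)\in\mathcal K_0\dot-\varphi_{x,y}.\tag{2}$$

*Proof.* The first claim follows from Theorem 3, since $\sqsubset$-maximal traces are $\prec$-maximal.

For the second, Theorem 3 gives a ranking $\sqsubset$ with (Maximal Cut) that induces $\dot-$. Let $R$ be either $\prec$ or $\sqsubset$. For $x,y\ne0^\omega$, the formula $\varphi_{x,y}$ belongs to $\mathcal K_0$, so
$$\mathcal K_0\dot-_R\varphi_{x,y}=Th(\{0^\omega\}\cup\max\nolimits_R\{x,y\}).$$
By (1), this theory contains $\neg id(x)$ exactly when $x\mathrel Ry$. This proves (2). Since $\dot-_\sqsubset$ refines $\dot-_\prec$, it also shows that $x\prec y$ implies $x\sqsubset y$. ∎

An oracle $Z\subseteq\mathbb N$ *computes* a contraction function if it decides the set $\{(\varphi,\psi)\mid\psi\in\mathcal K\dot-\varphi\}$. It computes the function *in the Büchi excerpt* if it produces, given $\varphi$, a Büchi automaton with support $\mathcal K\dot-\varphi$. The second notion implies the first. We call the function *computable* or *hyperarithmetical* if this set of pairs is.

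## 4. On Completing Preference Relations

We first treat two cases in which completion always succeeds. We then build orders that fall outside both cases.

### 4.1. Well-Foundedness

The following argument adapts the stagewise proof of the effective Szpilrajn theorem (see [3]), so that it also secures maxima.

**Theorem 6.** *Let $\prec$ be a BMA partial order and let $\mathcal K$ be in the Büchi excerpt. Suppose that*

- *(i) $\prec$ is (Well-Founded), or*
- *(ii) $\prec$ satisfies (Maximal Cut) and $\{y\mid x\prec y\}$ is definable for every $x\in UP$.*

*Then $\dot-_\prec$ has a fully rational refinement that is computable in the Büchi excerpt. Moreover, $\mathcal K\dot-_\prec\varphi$ is the intersection of $\mathcal K\dot-\varphi$ over all fully rational refinements $\dot-$.*

*Proof.* List the satisfiable formulae effectively, and let $L_1,L_2,\dots$ be the sets they define. We successively refine a finite, linearly ordered partition of $\Sigma^\omega$ into regular blocks, starting from a single block. The invariant is that, if $x\prec y$, then the block of $y$ is not below the block of $x$.

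At stage $s$, let $P$ be the highest block that meets $L_s$. Choose $m_s\in UP\cap\max_\prec(P\cap L_s)$. Replace $P$ by three consecutive blocks
$$P^-<\{m_s\}<P^+,$$
where $P^+=\{y\in P\mid m_s\prec y\}$ and $P^-$ is the rest of $P$. Empty blocks are dropped.

Under (ii), all blocks are definable, by induction. So under either hypothesis $\max_\prec(P\cap L_s)$ is a non-empty regular set, and $m_s$ can be computed. The invariant is preserved: if $x\prec y$ within $P$ and $x\notin P^-$, then $y\in P^+$ by transitivity. Since $P^+$ misses $L_s$, the trace $m_s$ lies above all other members of $L_s$ from stage $s$ on.

For $x,y\in UP$, put $x\sqsubset y$ if $x$ lies in a lower block than $y$ at some stage. Any two distinct members of $UP$ form some $L_s$, so they are eventually separated. Thus $\sqsubset$ is a linear order that contains $\prec\cap\,UP^2$, and $\max_\sqsubset(L_s\cap UP)=\{m_s\}$. It is therefore a completion. To contract a non-tautology $\varphi\in\mathcal K$, we find $s$ with $L_s=\|\neg\varphi\|$ and add $m_s$ to an automaton for $\mathcal K$.

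For the last claim, let $\psi\in\mathcal K\setminus(\mathcal K\dot-_\prec\varphi)$. Some $m\in UP\cap\max_\prec\|\neg\varphi\|$ violates $\psi$. Running the construction with $L_1=\|\neg\varphi\|$ and $m_1=m$ yields a refinement that discards $\psi$. ∎

### 4.2. Encoding Machines under Maximal Cut

A counterexample thus needs both infinite ascending chains and upper sets that LTL cannot define. We obtain such orders from counter machines.

**Definition 7** (Input Machine). An *input machine* $M$ has registers $r_1,\dots,r_n$ over $\mathbb N$, where $n\ge1$, and finitely many lines numbered from $0$. Each line holds one of the following instructions:

- increment a register;
- decrement a register, leaving $0$ unchanged;
- test a register for zero;
- `read`;
- `restart`.

A test names two successor lines, and every other instruction except `restart` names one. Line $0$ is a `read`.

A *configuration* is a tuple $c=(t,\ell,r_1,\dots,r_n)$ of length $d=n+2$, where $\ell$ is a line and $t=t(c)\in\mathbb N$ is a *clock*. The initial configuration is $c_0=(0,\dots,0)$. For an *input* $k\in\mathbb N$, we define $next(c,k)$ as follows. If line $\ell$ is a `restart`, then $next(c,k)=c_0$. Otherwise, the machine executes line $\ell$ and increments the clock. A `read` adds $k$ to $r_n$, and the other instructions ignore $k$.

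A *run* is a sequence of configurations obtained by applying $next$ with arbitrary inputs. It *fails* if it reaches a `restart` line.

We write $c(i)$ for the $i$-th coordinate of $c$, and encode $c$ by blocks of *even* length:
$$\langle c\rangle=0^{2c(1)}1\,0^{2c(2)}1\cdots0^{2c(d)}1.$$
The *ray* of $c$ is the set $R_c=\langle c\rangle0^*1^\omega$. It is definable, by fixing the prefix and then requiring $0\,\mathbf U\,\mathbf G\,1$. Distinct rays are disjoint. Each ray consists of *chain traces* and *branch traces*, respectively
$$a(c,k)=\langle c\rangle0^{2k}1^\omega\qquad\text{and}\qquad b(c,k)=\langle c\rangle0^{2k+1}1^\omega\qquad(k\in\mathbb N).$$
Traces that lie in no ray are *idle*.

**Definition 8.** The relation $\prec_M$ consists of the pairs
$$a(c,k)\prec_M a(c,j)\quad\text{for }k<j,\qquad\qquad b(c,k)\prec_M a(next(c,k),j)\quad\text{for all }k,j.$$

The chain traces of a ray ascend forever, so a completion must place some branch trace of that ray above them. Choosing $b(c,k)$ for this role amounts to giving the machine the input $k$.

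**Lemma 9.** *The relation $\prec_M$ is a partial order in which idle traces, including $0^\omega$, are related to no trace. The set of idle traces is regular, and a BMA for $\prec_M$ is computable from $M$.*

*Proof sketch.* The larger element of any pair is a chain trace, and only later chain traces of the same ray lie above it. This gives transitivity. A step of $M$ moves each separating $1$ by a bounded amount, with two exceptions. A `read` moves the last separator next to the end of the input block, and a `restart` moves all separators to fixed positions. All of this is expressible in MSO. ∎

The even blocks prevent LTL from isolating infinitely many configurations.

**Lemma 10.** *Let $L=\|\varphi\|$ contain no idle trace, and let $N$ be the nesting depth of $\mathbf X$ in $\varphi$. If $L$ meets $R_c$, then $2c(i)\le N$ for all $i$. Thus $L$ meets only finitely many rays. Moreover, each $L\cap R_c$ is finite or cofinite in $R_c$.*

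*Proof.* If $2c(i)>N$, Lemma 1 lets us insert a further $0$ into the $i$-th block without leaving $L$. That block then has odd length, so the new trace is idle, a contradiction. The last claim is Lemma 1 applied to the block after $\langle c\rangle$. ∎

**Lemma 11.** *For every input machine $M$, the order $\prec_M$ satisfies (Maximal Cut).*

*Proof.* Suppose $L$ is definable, non-empty and has no maximal element. Then $L$ contains no idle trace. By Lemma 10, the set $F$ of those $c$ for which $L\cap R_c$ is infinite is finite.

Every member of $L$ starts an infinite ascending sequence in $L$. After its first step, such a sequence stays in one ray. Hence $F\ne\emptyset$.

Let $c\in F$. By Lemma 10, $b(c,k)\in L$ for all large $k$. An ascending sequence from $b(c,k)$ continues in the ray of $next(c,k)$. Therefore
$$next(c,k)\in F\quad\text{for all large }k.\tag{3}$$
By (3), a member of $F$ with the largest clock must be at a `restart` line, and so $c_0\in F$. But $c_0$ is at a `read` line, so the configurations $next(c_0,k)$ are pairwise distinct. Now (3) makes $F$ infinite, a contradiction. ∎

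### 4.3. From Completions to Runs

Although $\prec_M$ satisfies (Maximal Cut) whatever the machine does, its completions depend on the machine's behaviour.

**Lemma 12.** *Let $\sqsubset$ be a completion of $\prec_M$. For every configuration $c$ there is an input $k$ with*
$$a(c,0)\sqsubset a(next(c,k),0).$$
*Call the run from $c$ that always takes the least such $k$ the* climbing run *from $c$. If this run fails, then $a(c,0)\sqsubset a(c_0,0)$. In particular, the climbing run from $c_0$ never fails.*

*Proof.* The ray $R_c$ is definable and contained in $UP$, so it has a $\sqsubset$-maximal element. This element cannot be a chain trace, so it is some $b(c,k)$. Since $\sqsubset$ is a ranking, the rank of $a(c,0)$ is at most that of $b(c,k)$. The latter is strictly below the rank of $a(next(c,k),0)$.

Thus the traces $a(\cdot,0)$ strictly ascend along a climbing run. If the run fails, its next configuration is $c_0$. The remaining claims follow from transitivity and irreflexivity. ∎

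**Example 13.** Let $M$ consist of a `read` followed by a `restart`. Every run fails, so $\prec_M$ has no completion. Concretely, the best trace in the ray of $c_0$ lifts the chain of some successor of $c_0$ above the chain of $c_0$. The best trace in that successor's ray then lifts the chain of $c_0$ higher still.

By Lemmas 9 and 11 and Proposition 2, this BMA partial order induces a rational, computable contraction on $\mathcal K_0$. By Lemma 5, no fully rational contraction refines it.

## 5. Constructions for Completions

We now construct completions when the machine can avoid failure. A definable subset of a ray may omit any finite number of branch traces, so infinitely many inputs must remain available at each step.

**Definition 14** (Strategy). A *strategy* for $M$ assigns a set $A_c\subseteq\mathbb N$ of inputs to each configuration $c$, such that the set $G=\{c\mid A_c\neq\emptyset\}$ satisfies:

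- **(S1)** $c_0\in G$, and no member of $G$ is at a `restart` line;
- **(S2)** $A_c$ is infinite for every $c\in G$;
- **(S3)** $next(c,k)\in G$ whenever $k\in A_c$.

Write $[E]$ for the truth value, $0$ or $1$, of a statement $E$. A strategy gives the ranking function

$$f(a(c,k))=\big([c\in G],\ t(c),\ |\langle c\rangle|+2k\big),\qquad f(b(c,k))=\big([k\in A_c],\ t(c),\ \infty\big).$$

Triples are ordered lexicographically, and all idle traces receive one value $\top$ above every triple. Let $\sqsubset_A$ be the induced ranking on $\Sigma^\omega$.

**Proposition 15.** *The ranking $\sqsubset_A$ contains $\prec_M$ and satisfies (Maximal Cut). Its restriction to $UP$ is a completion of $\prec_M$.*

*Proof.* Clearly $f$ increases along the chain traces of a ray. Consider a pair $b(c,k)\prec_M a(c',j)$, where $c'=next(c,k)$.

- If $k\in A_c$, then $c'\in G$ by (S3), and $t(c')=t(c)+1$ by (S1). So $f$ increases.
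- If $k\notin A_c$, then $f(b(c,k))=(0,t(c),\infty)$. Either $c'=c_0\in G$ or $t(c')=t(c)+1$. In both cases $f$ increases.

Now let $L$ be definable and non-empty. If $L$ contains idle traces, these are its maximal elements. They form a regular set, so one of them is in $UP$.

Otherwise $L\subseteq UP$, and by Lemma 10 it is a finite union of finite or cofinite subsets of rays. The largest value of $f$ on $R_c$ is $([c\in G],t(c),\infty)$. It is attained at infinitely many traces: by (S2) if $c\in G$, and at every branch trace if $c\notin G$. Hence $f$ attains a maximum on each piece, and therefore on $L$. ∎

The construction preserves effectiveness.

**Proposition 16.** *Let $A$ be a strategy for $M$.*

1. *Suppose each $A_c$ is an ultimately periodic set, and $Z$ computes a finite description of it from $c$. Then $Z$ computes $\dot-_{\sqsubset_A}$ on $\mathcal K_0$ in the Büchi excerpt.*
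2. *If $\{b(c,k)\mid k\in A_c\}$ is regular, then $\sqsubset_A$ is a BMA relation.*

*Proof sketch.* For the first claim, Lemma 10 bounds the rays that need to be inspected. For the second, the clock and the finite third component of $f$ are both determined by single positions of the trace, which MSO can compare. ∎

## 6. The Complexity of Refinement

A *tree* is a non-empty, prefix-closed set $T\subseteq\mathbb N^*$. A *path* of $T$ is a sequence $P\in\mathbb N^\omega$ whose finite prefixes all lie in $T$.

**Theorem 17.** *From a program deciding a tree $T$, one can compute a BMA recognising a partial order $\prec_T$ with (Maximal Cut), such that for every oracle $Z$ the following are equivalent:*

1. *$Z$ computes a path of $T$.*
2. *$Z$ computes, in the Büchi excerpt, a fully rational refinement of $\dot-_{\prec_T}$ on $\mathcal K_0$.*
3. *$Z$ computes a fully rational refinement of $\dot-_{\prec_T}$ on $\mathcal K_0$.*

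*Proof.* Let $val(k)$ be the exponent of $2$ in $k+1$. For each $j$, the inputs with $val(k)=j$ form a residue class modulo $2^{j+1}$.

Counter programs can compute every computable function [13], so we can build an input machine $M_T$ that behaves as follows. One register stores a code for a sequence $\sigma$, initially empty. At line $0$, the only `read`, the machine reads $k$ into $r_n$. It appends $val(k)$ to $\sigma$ and decides whether $\sigma\in T$. If so, it clears all other registers, including $r_n$, and returns to line $0$. If not, it goes to a `restart` line.

An infinite run from $c_0$ that never fails thus reads infinitely many inputs, whose values under $val$ form a path of $T$. Let $\prec_T$ be $\prec_{M_T}$. By Lemmas 9 and 11, it is a BMA partial order with (Maximal Cut).

*(1 ⇒ 2).* Let $P$ be a path computed by $Z$. Call a finite run from $c_0$ *compliant* if, for each $i\geq 0$, the input $k$ used at its $i$-th `read` has $val(k)=P(i)$. Compliant runs do not fail. Let $G$ be the set of their final configurations, and put

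- $A_c=\{k\mid val(k)=P(|\sigma|)\}$ if $c\in G$ is at line $0$ and stores $\sigma$;
- $A_c=\mathbb N$ for every other $c\in G$;
- $A_c=\emptyset$ for $c\notin G$.

In the first case, $|\sigma|$ is the number of inputs read so far. Hence $A$ satisfies (S1)–(S3).

A compliant run ending in $c$ has exactly $t(c)$ steps. Every input that it reads is at most $c(d)+t(c)$, because $r_n$ falls by at most one per step. So $Z$ decides $G$ by a finite search, and it computes a description of each $A_c$. Propositions 15 and 16 and Lemma 5 give the required refinement.

*(2 ⇒ 3).* It is decidable whether a Büchi automaton supports a formula.

*(3 ⇒ 1).* By Lemma 5, the refinement is induced by a completion $\sqsubset$, and by (2) the oracle $Z$ decides $\sqsubset$ on chain traces. Thus $Z$ computes the climbing run from $c_0$. By Lemma 12 this run never fails, so it yields a path. ∎

**Theorem 18.** *The following problem is $\Sigma^1_1$-complete.*

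> **Input:** A BMA $B$ such that $\mathcal R(B)$ is a partial order with (Maximal Cut).
>
> **Output:** `yes` if $\dot-_{\mathcal R(B)}$ on $\mathcal K_0$ has a fully rational refinement, `no` otherwise.

*If the refinement is required to be computable, the problem is $\Sigma^0_3$-complete.*

*Proof.* Being a fully rational refinement is a $\Pi^0_2$ property of the operator. This gives both upper bounds (Appendix A.4).

By Kleene's normal form theorem, there is a uniformly computable sequence of trees $T_e$ for which $\{e\mid T_e\text{ has a path}\}$ is $\Sigma^1_1$-complete [15, 16]. Theorem 17 reduces this set to the first problem.

For the second problem, let $W_e$ be the domain of program $e$. The set $\{e\mid W_e\text{ is computable}\}$ is $\Sigma^0_3$-complete [15]. Let $T'_e$ consist of those $\sigma$ such that, for each $i<|\sigma|$, one of the following holds:

- $\sigma(i)=s+1$, and program $e$ halts on $i$ in exactly $s$ steps;
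- $\sigma(i)=0$, and program $e$ does not halt on $i$ within $|\sigma|$ steps.

These trees are uniformly computable. Each $T'_e$ has exactly one path, and that path is Turing equivalent to $W_e$. Apply Theorem 17 with $Z=\emptyset$. ∎

Thus refinements may exist and still be out of computational reach.

**Corollary 19.** *There is a BMA partial order with (Maximal Cut) whose contraction on $\mathcal K_0$ has fully rational refinements, but no hyperarithmetical one. For every computable ordinal $\alpha$, there is also such an order whose fully rational refinements are computed by exactly the oracles $Z\ge_T\emptyset^{(\alpha)}$, in the sense that these and only these oracles compute one.*

*Proof.* Some computable tree has a path but no hyperarithmetical path. For each computable $\alpha$, some computable tree has a unique path, and this path is Turing equivalent to $\emptyset^{(\alpha)}$ [15, 16]. Apply Theorem 17. ∎

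An agent might avoid choosing a refinement and instead keep the beliefs on which all refinements agree. Under the hypotheses of Theorem 6, this gives back $\dot-_\prec$ and is decidable. Under (Maximal Cut) alone, it is highly undecidable even for a fixed automaton.

**Theorem 20.** *There is a fixed BMA partial order $\prec$ with (Maximal Cut) for which the following problem is $\Pi^1_1$-complete.*

> **Input:** LTL formulae $\varphi$ and $\psi$.
>
> **Output:** `yes` if $\psi\in\mathcal K_0\dot-\varphi$ for every fully rational refinement $\dot-$ of $\dot-_\prec$, `no` otherwise.

*Proof.* Membership in $\Pi^1_1$ follows from Appendix A.4. For hardness, take the trees $T_e$ from the proof of Theorem 18. Let
$$T=\{\varepsilon\}\cup\{e\sigma\mid e\in\mathbb N,\ \sigma\in T_e\},$$
and let $\prec$ be $\prec_T$. Put $s_e=next(c_0,2^e-1)$, $x_e=a(s_e,0)$ and $y=a(c_0,0)$. Note that $val(2^e-1)=e$.

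If $T_e$ has no path, then every infinite run from $s_e$ fails. By Lemma 12, $x_e\sqsubset y$ in every completion.

If $T_e$ has a path $P$, consider the strategy $A$ that the proof of Theorem 17 derives from the path $eP$ of $T$. Both $c_0$ and $s_e$ belong to $G$, with clocks $0$ and $1$. Hence $y\sqsubset_Ax_e$.

By Lemma 5, the instance $(\varphi_{x_e,y},\neg id(x_e))$ is positive exactly when $T_e$ has no path. ∎

Finally, asking for a refinement within the automata-based framework does not restore decidability.

**Theorem 21.** *The following problem is undecidable.*

> **Input:** A BMA $B$ such that $\mathcal R(B)$ is a partial order with (Maximal Cut).
>
> **Output:** `yes` if $\dot-_{\mathcal R(B)}$ on $\mathcal K_0$ has a fully rational refinement induced by a BMA, `no` otherwise.

*Proof.* It is undecidable whether a deterministic counter program $H$ halts when started with zero registers [13]. Build an input machine $M$ that reads a budget into a fresh last register and then repeats the following:

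1. If $H$ has halted, enter a line that jumps to itself and changes no register.
2. Otherwise, if the budget is zero, go to a `restart` line.
3. Otherwise, decrement the budget and execute one instruction of $H$.

If $H$ does not halt, every infinite run from $c_0$ fails. By Lemmas 12 and 5, there is then no fully rational refinement at all.

Suppose $H$ halts after $s$ steps. Let $A_{c_0}=\{k\mid k\ge s\}$. Let $A_c=\mathbb N$ for all later configurations on runs that begin with such an input, and let $A_c=\emptyset$ elsewhere. This is a strategy.

These runs visit the same lines at the same times, and differ only in the budget. After finitely many steps, only the clock changes. Hence $\{(c,k)\mid k\in A_c\}$ is a finite union of sets in which each coordinate is either fixed or ranges over all numbers from some bound on. The corresponding branch traces form a regular set. By Propositions 15 and 16 and Lemma 5, the BMA relation $\sqsubset_A$ induces a fully rational refinement. ∎

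## 7. Conclusion

We have studied whether a partial preference over traces can be completed so that its contraction becomes fully rational. For well-founded BMA partial orders, it always can, and computably. For BMA partial orders with (Maximal Cut), there may be no completion, and deciding whether one exists is $\Sigma^1_1$-complete.

This limits how far the constructions of [5] can be extended. No procedure can add (Mirroring) to every BMA partial order with (Maximal Cut) while keeping its strict preferences and (Maximal Cut). The obstacle remains when (Maximal Cut) has already been certified and the input is promised to have a completion, since no fully rational refinement need be hyperarithmetical. The choice in [5] to work with well-founded relations is therefore more than a convenience.

Our results concern *finding* a fully rational preference. They do not address *verifying* that a given BMA satisfies both (Mirroring) and (Maximal Cut), the question raised at the end of [5]. We also have not determined the exact degree of the problem in Theorem 21, or whether the refinement in Theorem 6 can always be induced by a BMA.

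## Declaration on Generative AI

This paper was written by a generative AI system.

## A. Proofs

### A.1. Proof of Lemma 1

We use induction on $\varphi$, for all $u$ and all $n>N$ at once. The two traces have the same first letter because $n\ge1$, which settles atoms. The Boolean cases are immediate.

For $\mathbf X\psi$, remove the first letter of both traces. This either shortens $u$ or lowers $n$ by one. Since $\psi$ has depth $N-1$, the induction hypothesis applies.

For $\psi_1\mathbf U\psi_2$, the induction hypothesis shows that $u'0^nx$ and $u'0^{n+1}x$ agree on $\psi_1$ and $\psi_2$, for every suffix $u'$ of $u$, including the empty one. So the sequence of truth values of $(\psi_1,\psi_2)$ along $u0^{n+1}x$ arises from the sequence along $u0^nx$ by repeating the entry at position $|u|$. Repeating an entry does not affect $\mathbf U$. ∎

### A.2. Proof of Lemma 9

Irreflexivity and the claim that idle traces are unrelated are clear. If $x\prec_My\prec_Mz$, then $y=a(c,j)$ and $z=a(c,j')$ with $j<j'$. For either kind of pair in Definition 8, it follows that $x\prec_Mz$.

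Let $p_1<\dots<p_{d+1}$ be the positions of the first $d+1$ occurrences of $1$ in a trace, counting from $0$. On $R_c$ we have
$$p_i=2\big(c(1)+\dots+c(i)\big)+i-1\qquad(i\le d).$$
Furthermore, $p_{d+1}=p_d+2k+1$ for $a(c,k)$, and $p_{d+1}=p_d+2k+2$ for $b(c,k)$.

MSO can define these positions, test their parities and add constants to them. It can therefore express that a trace is a chain trace, a branch trace or idle. It can also express that the line $(p_2-p_1-1)/2$ has a given value, and that a given register is zero.

Write $p'_i$ for the positions in the second trace of a pair. Two chain traces are related exactly when $p'_i=p_i$ for $i\le d$ and $p'_{d+1}>p_{d+1}$.

For a branch trace $b(c,k)$ and a chain trace, distinguish finitely many cases according to the line of $c$ and the set of registers that are zero. At a `restart`, the condition is $p'_i=i-1$ for $i\le d$. In every other case, $next(c,k)-c$ is a fixed integer vector, with $k$ added to the last coordinate at a `read`. So there are constants $\delta_i$ such that the condition is $p'_i=p_i+\delta_i$ for $i\le d$, except that at a `read` the last equation is $p'_d=p_{d+1}+\delta_d$.

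The disjunction of these cases is an MSO formula computable from $M$. Büchi's theorem turns it into a BMA. ∎

### A.3. Proof of Proposition 16

*Claim 1.* It is decidable whether $\varphi$ is a non-tautological member of $\mathcal K_0$. If it is not, we output an automaton for $\{0^\omega\}$. If it is, let $L=\|\neg\varphi\|$. It suffices to construct an automaton for the maximal elements of $L$ and add $0^\omega$ to its language.

We test whether $L$ contains an idle trace. If so, the maximal elements are the idle members of $L$, which form a regular set.

Otherwise, Lemma 10 gives a computable finite list that includes all rays meeting $L$. By Lemma 1, testing $\langle c\rangle0^n1^\omega$ for $n\le N+1$ determines $L\cap R_c$. Using $A_c$, we compute the largest value of $f$ on $L\cap R_c$. We do so by direct evaluation if this set is finite, and as $([A_c\ne\emptyset],t(c),\infty)$ if it is cofinite. This yields the largest value of $f$ on $L$.

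The traces of $R_c$ with a given value form one of the following: the empty set, a single chain trace, or the branch traces indexed by $A_c$ or by its complement. Each of these sets is effectively regular. We take their union over the listed rays and intersect it with $L$.

*Claim 2.* By assumption, MSO can express $k\in A_c$ on the trace $b(c,k)$. It can then express $c\in G$ on $a(c,k)$, by quantifying over a branch trace with the same positions $p_1,\dots,p_d$. The clock is $p_1/2$, and the third component of $f(a(c,k))$ is $p_{d+1}$. So every comparison needed for $f(x)<f(y)$ is expressible in MSO. ∎

### A.4. Upper Bounds for Theorems 18 and 20

Regard an operator on $\mathcal K_0$ as the set $D$ of pairs $(\varphi,\psi)$ with $\psi\in\mathcal K_0\dot-\varphi$. Put
$$S_\varphi=\{x\in UP\mid(\varphi,\neg id(x))\notin D\}.$$
By (1) and the description of theories in Section 2, postulate (K1) says that $\mathcal K_0\dot-\varphi=Th(S_\varphi)$ for all $\varphi$. This condition is $\Pi^0_2$ in $D$. Given (K1), postulate (K5) says that no member of $S_\varphi$ other than $0^\omega$ satisfies $\varphi$, which is $\Pi^0_1$ in $D$.

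LTL validity, membership in $\mathcal K_0$ and membership in $\mathcal K_0\dot-_{\mathcal R(B)}\varphi$ are decidable, uniformly in $B$. Hence the remaining postulates and the refinement condition are also $\Pi^0_1$ in $D$.

Quantifying existentially over $D$ gives a $\Sigma^1_1$ condition, and quantifying universally gives the $\Pi^1_1$ bound of Theorem 20. Quantifying existentially over an index of a total program that decides $D$ gives a $\Sigma^0_3$ condition.

Being a partial order is decidable for BMA, and (Maximal Cut) is co-semi-decidable [5]. The bounds of Theorem 18 therefore also hold if the condition on the input is made part of the question. ∎
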